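# On the Cost of Metropolis–Hastings Node Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Metropolis–Hastings walk is a standard way to draw a uniform node from a network that can only be crawled. Chierichetti, Dasgupta, Kumar, Lattanzi, and Sarlós placed its worst-case query complexity between roughly $t_{\rm mix}\sqrt{d_{\max}}$ and $t_{\rm mix}d_{\max}$, and asked for a graph statistic that describes it better. We show that the linear dependence on $d_{\max}$ is necessary, even if the average degree is bounded and the degrees of neighbors are given for free.

We then identify such a statistic, for the error averaged over the starting node after a Poisson number of steps. It is an explicit function of the relaxation time and the upper quantiles of the degrees, and it bounds the cost on every connected graph. Conversely, take any list of large degrees with sum $O(n)$, any accuracy, and any $\tau\ge1$ with $\tau d_{\max}\le n^{1-\Omega(1)}$. Some graph with these large degrees and relaxation time $O(\tau)$ attains the bound up to a constant factor, with the number of queries capped at $n$. We also show that on almost every scale-free random graph the cost grows polynomially in the inverse error, until it reaches $d_{\max}$.

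**Keywords.** Metropolis–Hastings, uniform sampling, query complexity, lower bounds, weak Poincaré inequalities.

## 1. INTRODUCTION

Many measurements of a large network begin with a uniformly random node. When the network can only be explored by following edges, that node is usually produced by a random walk. The uniform random walk favors nodes of high degree. The Metropolis–Hastings walk (MH) removes this bias by sometimes refusing to move to a neighbor of higher degree, and it is widely used for crawling social and peer-to-peer networks [11, 19].

**The cost of MH.** Chierichetti et al. [6] studied how many distinct nodes such samplers must query. Rejection sampling pays the mixing time times the average degree. Their upper bound for MH has the maximum degree instead, and their lower bound has nearly its square root.

That lower bound uses one special starting node, and its cost comes entirely from rejected proposals. It therefore does not apply to MH+, the variant that sees the degrees of neighbors, which performed best in their uniform sampling experiments. They also asked whether the bound can be refined using a statistic that is moderate on real networks [6, Section 6.3]. The question was prompted by experiments with a non-uniform target. We answer it for the uniform target, which is the subject of their lower bound.

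**Our contributions.** We first close the gap. There are graphs of bounded average degree on which MH must *visit* $\Omega(t_{\rm mix}d_{\max})$ distinct nodes to achieve any fixed error below one (Theorem 11). This holds on average over the starting node, and it applies to MH+.

We then determine what should replace the maximum degree. Let $D(x)$ be the largest $k$ such that the nodes of degree at least $k$ have total degree at least $xnd_{\min}$. Define
$$\Psi(\tau,\epsilon)=\frac{\tau}{d_{\min}}\left(D(1/\tau)\ln n+\int_\epsilon^1 D(y/\tau)\,\frac{dy}{y}\right).\tag{1}$$
Let $\tau$ be a sufficiently large constant times the relaxation time of the uniform random walk. On every connected graph, a Poisson number of steps with mean $O(\Psi(\tau,\epsilon))$ gives error $\epsilon$ on average over the starting node (Theorem 7).

The matching lower bound holds separately for every list of large degrees of a sparse graph and every accuracy, provided $\tau d_{\max}\le n^{1-\Omega(1)}$ (Theorem 13). The two results agree up to constant factors in the cost and in the relaxation time.

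For a power law with exponent $\gamma>2$, the worst-case cost becomes
$$\Theta\!\left(\tau^{\frac{\gamma-1}{\gamma-2}}\left(\log n+\epsilon^{-\frac1{\gamma-2}}\right)\right),$$
as long as $\tau/\epsilon\le n^{(\gamma-2)/(\gamma-1)-\Omega(1)}$. In this range the maximum degree plays no role. However, MH loses polynomial factors in both $\tau$ and $1/\epsilon$ against rejection sampling, which needs $O(\tau\log n)$ queries. The loss in $1/\epsilon$ also occurs on almost every Chung–Lu power-law graph (Theorem 15).

The upper bound rests on a general theorem about reversible chains (Theorem 6). Weak Poincaré inequalities are normally used when the initial distribution is already spread out. We show that starting from a typical single state costs only one additive logarithmic term.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and degrees $d(v)$. Let $\pi(v)\propto d(v)$ be the stationary distribution of the uniform random walk. For a distribution $\nu$, write $\nu(f)=\sum_v\nu(v)f(v)$. Put
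$$Q(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2 .$$
The *relaxation time* $t_{\rm rel}\ge1/2$ is the least number such that, for all $f$,
$$\sum_v d(v)(f(v)-\pi(f))^2\le t_{\rm rel}\,Q(f).\tag{2}$$
As in [6], $t_{\rm mix}$ is the mixing time of the uniform random walk at accuracy $1/n^2$. If the eigenvalues of that walk are bounded away from $-1$, then $t_{\rm mix}=O(t_{\rm rel}\log n)$. Tildes in asymptotic notation hide powers of $\log n$.

**The MH walk.** At $u$, the walk proposes a uniform neighbor $v$ and accepts with probability $\min(1,d(u)/d(v))$. Its transition matrix has $P(u,v)=1/\max(d(u),d(v))$ on edges, and we call this the *rate* of the edge. Its stationary distribution $\mu$ is uniform. Its Dirichlet form is
$$\mathcal E(f)=\mu\big(f\,(I-P)f\big)=\frac1n\sum_{\{u,v\}\in E}\frac{(f(u)-f(v))^2}{\max(d(u),d(v))}.$$

To avoid periodicity, running *for time $t$* means taking a Poisson number of steps with mean $t$. The resulting process $X_t$ has kernel $H_t=e^{t(P-I)}$. Let $e_x(t)$ be the total variation distance between $H_t(x,\cdot)$ and $\mu$. Define
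$$\mathrm{err}(t)=\sum_x\mu(x)e_x(t),\qquad T(\epsilon)=\inf\{t:\mathrm{err}(t)\le\epsilon\}.$$
For example, at time $T(\epsilon)$ at least 90% of the starting nodes have error at most $10\epsilon$. Unless stated otherwise, expectations are for a starting node drawn from $\mu$.

**Access model.** A query returns the neighbors of a node, and only distinct queries are charged. MH queries every proposed node, whereas MH+ queries only the nodes it visits. Our upper bounds count steps and our lower bounds count visited nodes, so all of them apply to both variants.

**Markov chain tools.** The following facts hold for any finite irreducible reversible chain with stationary distribution $\mu$. Variances are taken under $\mu$. The first three are standard; see [1, 13].

(F1) We have $\frac{d}{dt}\mathrm{Var}(H_tf)=-2\mathcal E(H_tf)$ and $\mathcal E(H_tf)\le\mathrm{Var}(f)/(2t)$. If $\mu(f)=0$ and $f\ne0$, then $\mu(fH_tf)\ge\mathrm{Var}(f)\,e^{-t\mathcal E(f)/\mathrm{Var}(f)}$. If the spectral gap is at least $g$, then $H_t(x,y)\le\mu(y)(1+e^{-gt}/\mu_{\min})$.

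(F2) The process watched only while it is in a set $U$ is reversible with respect to $\mu(\cdot\mid U)$. Its Dirichlet form at $\varphi$ is the minimum of $\mathcal E(f)/\mu(U)$ over extensions $f$ of $\varphi$.

(F3) The Feynman–Kac formula gives $\mathbb E_x[e^{\int_0^t w(X_u)du}f(X_t)]=(e^{t(P-I+\mathrm{diag}(w))}f)(x)$.

(F4) Starr's maximal inequality [18] gives $\mu(\sup_{t\ge0}|H_tf|^2)\le4\mu(f^2)$.

## 3. UNIFORM SAMPLING

In this section we prove the upper bound. The edges of low rate are those at nodes of high degree. If there are few such edges, they can trap the walk only in a small part of the graph. We locate that part, bound the time spent there, and show that the time spent elsewhere suffices for mixing.

### 3.1 A weak Poincaré inequality

**LEMMA 1.** *Let $\tau\ge2^{12}t_{\rm rel}$ and $0<y\le1$. Every $f:V\to[0,1]$ satisfies*
$$\mathrm{Var}(f)\le\mu\big((f-\pi(f))^2\big)\le2^{-12}\left(\frac{\tau D(y/\tau)}{d_{\min}}\,\mathcal E(f)+y\right).$$

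PROOF. Fewer than $(y/\tau)nd_{\min}$ edges touch a node of degree greater than $D(y/\tau)$. Each contributes at most one to $Q(f)$. The other edges contribute at most $nD(y/\tau)\mathcal E(f)$. By (2), the middle expression is at most $t_{\rm rel}Q(f)/(nd_{\min})$. □

Up to and including Theorem 6, we work with any finite irreducible reversible chain. We assume that numbers $0<A_0\le\dots\le A_J$ satisfy
$$\mathrm{Var}(f)\le2^{-12}\big(A_j\mathcal E(f)+2^{-j}\big)\quad\text{for all }f:V\to[0,1]\text{ and }0\le j\le J.\tag{3}$$
Write $\bar A=\sum_{j\le J}A_j$.

**LEMMA 2.** *If $f:V\to[0,1]$ and $t\ge\bar A$, then $\mathrm{Var}(H_tf)\le2^{-J}$.*

PROOF. While $\mathrm{Var}(H_tf)\ge2^{-j}$, inequality (3) gives $\mathcal E(H_tf)\ge\mathrm{Var}(H_tf)/A_j$. By (F1), the variance falls from $2^{1-j}$ to $2^{-j}$ within time $A_j$. □

### 3.2 Locating the traps

The additive error in (3) can be charged to a single small set that does not depend on $f$.

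**LEMMA 3.** *For every $j\le J$ there is a set $B_j$ with $\mu(B_j)\le2^{-7-j}$ such that every real function $f$, with median $m$ under $\mu$, satisfies*
$$\mu\big((f-m)^2\mathbf 1_{V\setminus B_j}\big)\le\tfrac14A_j\,\mathcal E(f).$$

PROOF. Put $a=2^{-12}A_j$ and $\delta=2^{-12-j}$. Among the functions $g:V\to[0,1]$ with $\mu(g)\le3/4$, choose one that maximizes
$$\Phi(g)=\mu\{g=1\}-32a\,\mathcal E(g)-\tfrac18\mu(g^2).$$
A maximizer exists by upper semicontinuity. Let $B=\{g=1\}$.

Since $\Phi(g)\ge\Phi(0)=0$, we have $a\mathcal E(g)\le\mu(B)/32$ and $\mu(g^2)\le8\mu(B)$. By (3),
$$\mu(B)/16\le\mathrm{Var}(g)\le\mu(B)/32+\delta .$$
Thus $\mu(B)\le32\delta=2^{-7-j}$, and $\mu(g)\le16\sqrt\delta\le1/4$.

Let $h:V\to[0,1]$ have $\mu(h)\le1/2$. Then $\max(g,h)$ is feasible, and its Dirichlet form is at most $\mathcal E(g)+\mathcal E(h)$. Maximality of $g$ gives
$$\mu(\{h=1\}\setminus B)\le32a\,\mathcal E(h)+\tfrac18\mu(\{h>0\}\setminus B).\tag{4}$$

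Now suppose $f\ge0$ and $\mu\{f>0\}\le1/2$. For $k\in\mathbb Z$, set
$$h_k=\min\big(1,(2^{-k}f-1)_+\big),\qquad z_k=\mu(\{f\ge2^k\}\setminus B).$$
Between any two states, the increments of the functions $2^kh_k$ have a common sign and add up to the increment of $f$. Hence $\sum_k4^k\mathcal E(h_k)\le\mathcal E(f)$.

Apply (4) to $h_k$, multiply by $4^{k+1}$, and sum. The finite quantity $Z=\sum_k4^kz_k$ then satisfies $Z\le128a\mathcal E(f)+Z/2$. Therefore
$$\mu(f^2\mathbf 1_{V\setminus B})\le4Z\le1024a\,\mathcal E(f)=\tfrac14A_j\mathcal E(f).$$
For general $f$, apply this to the positive and negative parts of $f-m$. Their Dirichlet forms sum to at most $\mathcal E(f)$. □

### 3.3 Time spent in the traps

Let $L_W$ be the time that the stationary walk spends in $W$ during $[0,T]$. The next bound has both an exponential factor and the factor $\mu(W)$. We need both to avoid losing a logarithm.

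**LEMMA 4.** *If $W\cap B_j=\emptyset$ and $u>0$, then*
$$\Pr[L_W\ge3u]\le(T/u)^2\,\mu(W)\,\exp\!\left(-\frac{u-4\mu(W)T}{A_j}\right).$$

PROOF. A median $m$ of $f$ satisfies $m^2\le2\mu(f^2)$. Lemma 3 therefore gives
$$\mu(f^2\mathbf 1_W)\le A_j\mathcal E(f)+4\mu(W)\mu(f^2).$$
So the largest eigenvalue of $P-I+\mathrm{diag}(\mathbf 1_W)/A_j$ is at most $4\mu(W)/A_j$.

Call a pair $0\le t_1<t_2\le T$ *long* if the walk is in $W$ at both times and spends at least $u$ time in $W$ between them. By (F3) and Markov's inequality, a fixed pair is long with probability at most $\mu(W)\exp((4\mu(W)T-u)/A_j)$. If $L_W\ge3u$, the long pairs have area at least $u^2$. Integrating over pairs proves the claim. □

**LEMMA 5.** *There is an index $j^*$ with $A_{j^*}\le2A_0$ for which the following holds. If $T\ge120\bar A$, the stationary walk spends at least half of $[0,T]$ outside $B_{j^*}$, except with probability $O(2^{-J})$.*

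PROOF. Let $j_0=J$. Let $j_{i+1}$ be the largest $j$ with $A_j\le A_{j_i}/2$, for as long as one exists. Call the last index $j^*$; it satisfies $A_{j^*}\le2A_0$. Sums over $i$ below range over the values for which $j_{i+1}$ exists.

Partition $B_{j^*}\setminus B_J$ into sets $W_i\subseteq B_{j_{i+1}}\setminus B_{j_i}$. Then $\mu(W_i)\le2^{-j_{i+1}}$ and $\sum_i\mu(W_i)\le2^{-7}$. Put
$$\theta_i=\frac1{100(i+1)^2},\qquad u_i=4\mu(W_i)T+A_{j_i}(J-j_{i+1})+\theta_iT .$$
Since $T\ge A_J\ge2^iA_{j_i}$, Lemma 4 gives
$$\sum_i\Pr[L_{W_i}\ge3u_i]\le2^{-J}\sum_i\theta_i^{-2}e^{-\theta_i2^i}=O(2^{-J}).$$

The numbers $A_{j_i}$ decrease geometrically, and $A_j>A_{j_i}/2$ whenever $j_{i+1}<j\le j_i$. Hence
$$\sum_iA_{j_i}(J-j_{i+1})\le2\sum_iA_{j_i}(j_i-j_{i+1})\le4\bar A .$$
It follows that $\sum_i3u_i\le3(T/32+T/30+T/60)<T/4$. Finally, Markov's inequality gives $\Pr[L_{B_J}\ge T/4]\le4\mu(B_J)\le2^{-J}$. □

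### 3.4 The upper bound

**THEOREM 6.** *There is an absolute constant $C_*\ge1$ such that every finite irreducible reversible chain satisfying (3) has*
$$\mathrm{err}\big(480\bar A+8A_0\ln(1/\mu_{\min})\big)\le C_*2^{-J}.$$

PROOF. Put $T=120\bar A+2A_0\ln(1/\mu_{\min})$ and $U=V\setminus B_{j^*}$. Let $\sigma$ be the moment when the time spent in $U$ reaches $A_0\ln(1/\mu_{\min})$. Lemma 5 gives $\Pr[\sigma>T]=O(2^{-J})$.

By Lemma 3 and (F2), the process watched on $U$ has spectral gap at least $1/A_0$. By (F1), for every start $x$ and every $y$,
$$\Pr_x[X_\sigma=y]\le2\mu(y)/\mu(U)\le4\mu(y).$$

Fix a set $S$ and let $f^*=\sup_{t\ge T}|H_t\mathbf 1_S-\mu(S)|$. Lemma 2 and (F4) give $\mu(f^*)\le2\cdot2^{-J/2}$. By the strong Markov property at $\sigma$,
$$|H_{2T}(x,S)-\mu(S)|\le\Pr_x[\sigma>T]+\mathbb E_xf^*(X_\sigma)\le\Pr_x[\sigma>T]+8\cdot2^{-J/2}.$$
The last expression does not depend on $S$, so it bounds $e_x(2T)$. Squaring and averaging gives
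$$\sum_x\mu(x)e_x(2T)^2=O(2^{-J}).\tag{5}$$

It remains to remove the square. The function $q_t(x,y)=H_t(x,y)/\mu(y)-1$ is symmetric, and
$$q_{2t}(x,y)=\sum_z\mu(z)\,q_t(z,x)\,q_t(z,y).$$
A summand is negative only when its two factors have opposite signs. The positive and negative parts of $q_t(z,\cdot)$ both have mean $e_z(t)$. Averaging the negative part of $q_{2t}$ over $x$ and $y$ therefore gives
$$\mathrm{err}(2t)\le2\sum_z\mu(z)e_z(t)^2 .$$
Take $t=2T$ and use (5). □

**THEOREM 7.** *There is an absolute constant $C$ such that, on every connected graph, for all $\tau\ge Ct_{\rm rel}$ and $0<\epsilon\le1/2$, the MH walk satisfies $T(\epsilon)\le C\,\Psi(\tau,\epsilon)$. Its expected number of queries by that time is $O(\Psi(\tau,\epsilon))$.*

PROOF. Put $\lambda=4C_*$ and $\tau'=\tau/\lambda$. For large enough $C$ we have $\tau'\ge2^{12}t_{\rm rel}$. By Lemma 1, (3) holds with $A_j=\tau'D(2^{-j}/\tau')/d_{\min}$.

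Let $J$ be least with $C_*2^{-J}\le\epsilon$. Then $2^{-J-1}\ge\epsilon/\lambda$. Since $D$ is non-increasing,
$$\bar A\le\frac{\tau'}{d_{\min}\ln2}\int_{\epsilon/\lambda}^1D(y/\tau')\frac{dy}y=\frac{\tau'}{d_{\min}\ln2}\int_\epsilon^\lambda D(y/\tau)\frac{dy}y=O(\Psi(\tau,\epsilon)).$$
Also $A_0\ln n\le\Psi(\tau,\epsilon)$. Apply Theorem 6. □

Replacing $D$ by $d_{\max}$ gives $O(t_{\rm rel}(d_{\max}/d_{\min})\log(n/\epsilon))$. This is the bound supplied by the spectral comparison in [6, Theorem 5].

## 4. LOWER BOUNDS

In this section we show that both terms of (1) are necessary. Fix $0<\eta<1$ and let $N$ be large. We are given integers
$$x_1\ge\dots\ge x_h\ge5,\qquad h\ge1,\qquad\sum_ix_i\le N,$$
and a number $\tau\ge1$ with $\tau x_1\le N^{1-\eta}$. Implicit constants may depend on $\eta$.

Call a connected simple graph *admissible* if it has between $N$ and $5N$ nodes, has $h$ *hubs* of degrees exactly $x_1,\dots,x_h$, and has all other degrees in $\{3,4\}$. Such a graph has bounded average degree.

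### 4.1 Rooms and links

For every large enough even size, there is a cubic graph whose nontrivial adjacency eigenvalues have absolute value at most $2.9$ [10]. We call it an *expander*. On an expander, $\sum_v(f(v)-\bar f)^2\le10Q(f)$, where $\bar f$ is the mean.

Each construction starts from a *skeleton* $F$ that satisfies
$$\min_c\sum_u(\varphi_u-c)^2=O(Q_F(\varphi))\quad\text{for all }\varphi.\tag{6}$$
Every skeleton vertex becomes a *room*, which is an expander on $s$ nodes. Every skeleton edge becomes at least $b$ *links* between the two rooms. A link is either a direct edge or a two-edge path through a hub, and links are edge-disjoint. Hubs are adjacent only to room nodes. Each room node has at most one edge leaving its room.

**LEMMA 8.** *Such a graph has $t_{\rm rel}=O(s/b)$ and $t_{\rm mix}=O((s/b)\log n)$.*

PROOF. Let $\varphi_u$ be the mean of $f$ on room $u$. Summed over all rooms, the squared deviations of $f$ from these means total at most $10Q(f)$.

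Along a link, $\varphi_u-\varphi_v$ is the sum of two such deviations and at most two edge increments. Different links use different room nodes and different edges. Hence
$$b\,Q_F(\varphi)=O(Q(f)).\tag{7}$$
By (6), after shifting $f$ by a constant, the sum of $f^2$ over room nodes is $O((s/b)Q(f))$. For a hub $v$,
$$d(v)f(v)^2\le2\sum_{u\sim v}\big((f(v)-f(u))^2+f(u)^2\big).\tag{8}$$
Summing over hubs proves the bound on $t_{\rm rel}$.

In a room, $\sum_{\{u,v\}}(f(u)+f(v))^2\ge0.1\sum_vf(v)^2$. Inequality (8) also holds with $f(v)+f(u)$ in place of $f(v)-f(u)$. Thus $\sum_vd(v)f(v)^2=O(\sum_E(f(u)+f(v))^2)$, so the eigenvalues of the uniform random walk are bounded away from $-1$. □

The next lemma converts time into distinct nodes. It holds on any graph.

**LEMMA 9.** *Suppose every node $x$ of a set $Y$ satisfies*
$$f(x)^2\le C'n\big(\mathcal E(f)+\mu(f^2)/L\big)\quad\text{for all }f.\tag{9}$$
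*For any start and any $t\le L$, the expected number of nodes visited by time $t$ is at least $1/(eC')$ times the expected time spent in $Y$ by then.*

PROOF. For $x\in Y$,
$$\int_0^LH_u(x,x)\,du\le e\,(I-P+I/L)^{-1}(x,x)=e\sup_f\frac{f(x)^2}{n(\mathcal E(f)+\mu(f^2)/L)}\le eC'.$$
So the expected time spent at $x$ is at most $eC'$ times the probability of visiting $x$. Sum over $Y$. □

Edges within rooms have rate at least $1/4$. Comparing $f(x)$ with its room mean shows that every room node satisfies (9) with $C'=O(1)$ and $L=s$.

**Slots.** Hub $i$ can carry $\lfloor x_i/2\rfloor\ge x_i/3$ links, and we say that it has this many *slots*. Number the slots consecutively, starting with those of hub 1. Let $\kappa(p)$ be the degree of the hub that owns slot $\lceil p\rceil$. Slots beyond the last hub stand for direct edges and have $\kappa(p)=4$. The function $\kappa$ is non-increasing, and the edges of a link in slot $p$ have rate $1/\kappa(p)$.

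In an admissible graph, $D(x)\le\kappa(xN/3)$. Indeed, if $D(x)\ge5$, the hubs of degree at least $D(x)$ have total degree at least $xN$, and so own at least $xN/3$ slots. With $p_*=N/(3\tau)$, every admissible graph therefore has
$$\Psi(\tau,\epsilon)=O\big(\tau\kappa(p_*)\log N+\tau\Lambda\big),\qquad\Lambda=\int_{\epsilon p_*}^{p_*}\kappa(p)\frac{dp}p.\tag{10}$$

### 4.2 An $\Omega(t_{\rm mix}\cdot d_{\max})$ lower bound

The first construction has large rooms. The walk keeps finding new nodes while it waits to change rooms, and it must change rooms logarithmically often.

Let the skeleton be an expander on $M=\Theta(N^{\eta/2})$ vertices. Let $s$ be the least even integer that is at least $4N/M$, and let $b=\lfloor N/(9\tau M)\rfloor$. Note that $x_1=o(b)$.

Give each skeleton edge in turn the next $b$ slots, together with any remaining slots of the last hub involved. Each edge gets at most $2b$ slots, so at most $3bM\le p_*$ slots are used. If one of these hubs has odd degree, attach its spare edge to either of its two rooms.

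Attach each unused hub entirely to one room, choosing a room that has so far received the least total degree from unused hubs. A room then has at most $9b+N/M+x_1\le s$ outside edges, so their endpoints can be distinct. The graph is admissible, and $t_{\rm rel}=O(\tau)$ by Lemma 8.

**LEMMA 10.** *For every fixed $\epsilon<1$, this graph has $T(\epsilon)=\Omega(\tau\kappa(p_*)\log N)$. By that time, the walk has visited $\Omega(\tau\kappa(p_*)\log N)$ nodes in expectation. The same holds for a deterministic number of steps.*

PROOF. Assign each hub to a room adjacent to it. The room of the walk can change only along a direct link or an edge at a hub that carries links. It then changes to an adjacent room of the skeleton. There are at most $9bM\le N/\tau$ such edges, each of rate at most $1/\kappa(p_*)$. Since $n\ge4N$, the stationary walk traverses them at total rate at most $1/(2\tau\kappa(p_*))$.

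Put $R=\lfloor\frac12\log_2M\rfloor$ and $t=(1-\epsilon)\tau\kappa(p_*)R$. By Markov's inequality, with probability at least $(1+\epsilon)/2$ the walk stays within skeleton distance $R$ of its starting room until time $t$. That ball has $O(\sqrt M)$ rooms, so it holds an $o(1)$ fraction of the nodes. Hence the average error exceeds $\epsilon$ up to time $t$.

Since $t=o(s)$, Lemma 9 shows that $\Omega(t)$ nodes are visited in expectation.

The count of traversals is the same for discrete steps. Replacing a Poisson number of steps by $\lfloor t\rfloor$ steps changes the expected number of visited nodes by $O(\sqrt t)$. □

**THEOREM 11.** *Fix $\epsilon<1$. Let $\Delta\ge5$ be an integer and let $\tau\ge3$, with $\tau\Delta\le N^{1-\eta}$. There is a graph with $\Theta(N)$ nodes, bounded average degree, $d_{\max}=\Delta$, and $t_{\rm rel}=\Theta(\tau)$ on which MH and MH+ need*
$$\Omega(\tau\Delta\log N)=\Omega(t_{\rm mix}\cdot d_{\max})$$
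*expected queries to reach average error $\epsilon$. This holds for both a Poisson and a deterministic number of steps.*

PROOF. Use $\lfloor N/\Delta\rfloor$ hubs of degree $\Delta$. They own at least $N/6$ slots, so $\kappa(p_*)=\Delta$. Apply Lemmas 8 and 10. Comparing Lemma 10 at error $1/2$ with Theorem 7 gives $t_{\rm rel}=\Omega(\tau)$. □

### 4.3 A lower bound for small error

The second construction nests small rooms behind hubs of increasing degree.

Let $s=\Theta(\tau)$ be even, at least $768\tau$, and large enough for an expander to exist. Let $M$ be even with $2N\le Ms\le4N$. Then $M=\Theta(p_*)$ and $64M\le p_*$.

Take positive integers $r,k$ with $r2^k\le M/10$. The skeleton consists of an expander on $M$ vertices, called the *bulk*, and $r$ complete binary trees of depth $k$. The leaves of the trees are distinct bulk vertices. Roots have level 0, and the bulk has level $k$.

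This skeleton satisfies (6). To see this, shift $\varphi$ to have mean zero on the bulk. For each internal tree vertex $u$,
$$\varphi_u^2\le\sum_{v\text{ child of }u}\left(\tfrac34\varphi_v^2+\tfrac32(\varphi_u-\varphi_v)^2\right).$$
Sum these inequalities, and use the expansion of the bulk to bound the terms at the leaves.

Use $b=1$ and make the bulk links direct. Give the tree edges slots $1,2,\dots$, level by level from the roots. If all the slots of a hub are used, attach its spare edge, if any, to the child room of its last link. Attach all other remaining hub edges to the bulk, which has at least $Ms/2\ge N$ free nodes.

Call the result $G(r,k)$. It is admissible and has $t_{\rm rel}=O(\tau)$. At most $Ms/5$ of its nodes lie outside the bulk rooms.

**LEMMA 12.** *Let $0<\epsilon\le1/320$. Some $G(r,k)$ has $T(\epsilon)\ge\Omega(\tau\Lambda)-O(\tau\log N)$. On every $G(r,k)$, the walk visits $\Omega(\min(N,t))$ nodes in expectation by time $t$.*

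PROOF. We first prove the claim about visited nodes. Apply (6) and (7) to the bulk alone, where all rates are at least $1/4$. They show that $f(x)$ differs from the bulk mean by $O(\sqrt{n\mathcal E(f)})$ at every bulk node $x$. So (9) holds there with $C'=O(1)$ and $L=Ms$, and Lemma 9 applies.

Now put $r=\lceil\max(8\epsilon M,x_1/4)\rceil$, so that $r\le M/20$. Let $k$ be largest with $r2^k\le M/10$. We split the integral $\Lambda$ at $p=4r$ and use one graph for each part.

*The part $p\ge4r$.* Let $\kappa_i=\kappa(r2^{i+2})$. Since $r2^k=\Theta(p_*)$, this part of $\Lambda$ is $O(\sum_{i<k}\kappa_i)$. Consider $G(r,k)$.

The links from level $i$ to level $i+1$ use the slots in $(r(2^{i+1}-2),\,r(2^{i+2}-2)]$. The first hub has at most $2r$ slots. Every later hub has no more slots than precede it. Thus each hub serves at most two consecutive levels of links. The level of the walk therefore changes by at most two from one room to the next.

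A room at level $i<k$ has at most six outside edges, each of rate at most $1/\kappa_i$. With these edges suppressed, the walk in the room has spectral gap at least $1/40$. By (F1), the probability of leaving within time $t$, from any entry node, is at most
$$\frac6{\kappa_i}\int_0^t\left(\frac1s+e^{-u/40}\right)du\le\frac6{\kappa_i}\left(\frac ts+40\right).$$
If $\kappa_i\ge960$, the walk thus stays for time $s\kappa_i/24$ with probability at least $1/2$.

Start in a root room. For each $l\ge0$ with $2l<k$, consider the first visit to a room of level at least $2l-1$. That room has level at most $2l$, and these visits are disjoint in time. By the strong Markov property, the time to reach the bulk stochastically dominates
$$\frac s{24}\sum_{l:\ \kappa_{2l}\ge960}\xi_l\,\kappa_{2l},$$
where the $\xi_l$ are independent fair bits.

With probability at least $1/2$, this sum is at least half of its maximum. Since the $\kappa_i$ are non-increasing, half of the maximum is at least
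$$t_0=\frac s{96}\sum_{i<k}\kappa_i-O(sk).$$
For $t<t_0$, every node $x$ in a root room therefore has $e_x(t)\ge1/2-1/5$. These nodes have mass at least $r/(2M)\ge4\epsilon$. Hence $T(\epsilon)\ge t_0$.

*The part $p<4r$.* We have $4r\le\max(64\epsilon M,2x_1)$ and $64\epsilon M\le\epsilon p_*$. So this part is either empty or at most $x_1\ln(x_1/(32\epsilon M))$.

Consider $G(r',1)$ with $r'=\lfloor x_1/4\rfloor\ge x_1/8$. Let $S$ be the union of its root rooms. Exactly $2r'$ edges leave $S$, and all go to the first hub. For $f=\mathbf 1_S-\mu(S)$,
$$\mathrm{Var}(f)\ge\frac{r's}{2n}\ge\frac{x_1}{32M},\qquad\frac{\mathcal E(f)}{\mathrm{Var}(f)}\le\frac4{sx_1}.$$
By (F1),
$$\mathrm{err}(t)\ge\frac1n\sum_{x\in S}\big(H_t(x,S)-\mu(S)\big)=\mu(fH_tf)\ge\frac{x_1}{32M}\,e^{-4t/(sx_1)}.$$
Thus $T(\epsilon)\ge(sx_1/4)\ln(x_1/(32\epsilon M))$.

One of the two parts is at least $\Lambda/2$, and we take the corresponding graph. □

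### 4.4 A tight example for every list of degrees

**THEOREM 13.** *Let $x_1,\dots,x_h$ and $\tau$ be as at the start of Section 4, and let $0<\epsilon\le1/2$. There is an admissible graph with $t_{\rm rel}=O(\tau)$ and $T(\epsilon)=\Omega(\Psi(\tau,\epsilon))$. By time $T(\epsilon)$, both MH and MH+ make $\Omega(\min(n,\Psi(\tau,\epsilon)))$ queries in expectation.*

PROOF. Suppose $\epsilon\le1/320$. If $\Lambda$ exceeds a sufficiently large constant times $\kappa(p_*)\log N$, use Lemma 12. Otherwise use Lemma 10 at error $1/2$. In both cases (10) gives the claim.

If $\epsilon>1/320$, then (10) is $O(\tau\kappa(p_*/320)\log N)$. Use Lemma 10 with $320\tau$ and $\eta/2$ in place of $\tau$ and $\eta$. □

**COROLLARY 14.** *Fix $\gamma>2$, and let $\tau\ge1$ and $0<\epsilon\le1/2$. Suppose $t_{\rm rel}=O(\tau)$ and, for every $k$, at most $O(nk^{1-\gamma})$ nodes have degree at least $k$. Then MH reaches average error $\epsilon$ with*
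$$O\!\left(\tau^{\frac{\gamma-1}{\gamma-2}}\left(\log n+\epsilon^{-\frac1{\gamma-2}}\right)\right)$$
*expected queries. If $\tau/\epsilon\le n^{(\gamma-2)/(\gamma-1)-\Omega(1)}$, there are such graphs on which MH and MH+ need this order of queries.*

PROOF. The tail bound gives $D(x)=O(x^{-1/(\gamma-2)})$, so Theorem 7 gives the upper bound.

For the lower bound, take the numbers $x_i=\lfloor(cN/i)^{1/(\gamma-1)}\rfloor$ that are at least five, with $c$ small enough that their sum is at most $N$. Every admissible graph then has $D(x)=\Theta(x^{-1/(\gamma-2)})$ for $\epsilon/\tau\le x\le1$. Apply Theorem 13. □

## 5. OTHER EXTENSIONS

### 5.1 Scale-free random graphs

The graphs of Section 4 were designed to slow the walk down. We now show that the polynomial dependence on $1/\epsilon$ also appears in the Chung–Lu model [8].

Fix $\gamma>2$ and $w_0>1$. Give node $i\le N$ the weight $w_i=w_0(N/i)^{1/(\gamma-1)}$. Join each pair independently with probability $\min(1,w_iw_j/N)$. Let $G$ be the largest component.

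**THEOREM 15.** *Let $\epsilon=\epsilon(N)\in[N^{-2},1/2]$. With probability $1-o(1)$, the graph $G$ has $\Theta(N)$ nodes, bounded average degree, and $t_{\rm rel}=\tilde O(1)$. Moreover, $T(\epsilon)$ and the expected numbers of queries of MH and MH+ by that time are all*
$$\tilde\Theta\big(\min(d_{\max},\epsilon^{-1/(\gamma-2)})\big).$$

PROOF. All assertions below hold with probability $1-o(1)$. Put $\ell=\ln N$, and call a node *big* if its weight is at least $\ell^2$. By Chernoff bounds there are $O(N)$ edges, big nodes have degree $\Theta(w_v)$, and all other nodes have degree $O(\ell^2)$.

*Relaxation time.* Choose constants $1<a<w_0^2$ and $\rho>0$ with $(1-\rho)a>1$. The nodes of $U=\{i>\rho N\}$ have bounded weights. Generate the graph in two independent rounds. The first joins pairs in $U$ with probability $a/N$. The second supplies the remaining probability, which is a constant fraction of the total for every pair.

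Krivelevich [12, Corollary 1] proved that a supercritical Erdős–Rényi graph contains a bounded-degree subgraph of linear size and constant vertex expansion. Let $K\subseteq U$ be the node set of such a subgraph from the first round. In the second round, every big node $v$ gets $\Omega(w_v)$ neighbors in $K$.

Consider the graph induced on the nodes that are neither big nor in $K$. By cutting spanning trees, split each component with at least $\ell^2$ nodes into connected pieces of size between $\ell^2$ and $O(\ell^4)$. Each piece gets a second-round edge to $K$. A smaller component either has an edge to $K$ or to a big node, in which case we also call it a piece, or is a component of the whole graph. Thus $G$ consists of $K$, the big nodes, and the pieces.

Shift $f$ to have mean zero on $K$. Cheeger's inequality gives $\sum_Kd(v)f(v)^2=\tilde O(Q(f))$. The same bound for the big nodes follows as in (8), using only their neighbors in $K$.

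For each piece, choose an adjacent node $z$ that is big or in $K$. Following paths from $z$, the piece contributes $\tilde O(f(z)^2+Q')$ to $\sum_vd(v)f(v)^2$, where $Q'$ is the part of $Q(f)$ on edges touching the piece. A node $z$ is chosen at most $d(z)$ times. Summing gives $t_{\rm rel}=\tilde O(1)$.

*Upper bound.* We have $D(x)=\tilde O(\min(d_{\max},x^{-1/(\gamma-2)}))$. Apply Theorem 7.

*Lower bound.* Put $k=c\min(w_1,\epsilon^{-1/(\gamma-2)})$ for a small constant $c$. If $k<\ell^2$, the claim is immediate, since $T(1/2)=\Omega(1)$. Otherwise let $Z$ be the set of nodes of weight at least $k$. Its total weight is $\Theta(Nk^{2-\gamma})$.

Each node of $U$ has no neighbor outside $Z$ with probability $\Omega(1)$. These events have pairwise covariances $O(1/N)$, so $\Omega(N)$ of them occur. Independently, each such node has exactly one neighbor in $Z$ with probability $\Omega(k^{2-\gamma})$. Hence $\Omega(Nk^{2-\gamma})$ leaves are attached to $Z$.

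From any of these leaves, the walk does not move for time $\Omega(k)$ with probability at least $1/2$. The average error at that time is $\Omega(k^{2-\gamma})$, which exceeds $\epsilon$ for small $c$. Thus $T(\epsilon)=\Omega(k)$.

Finally, edges within $K$ have rate $\Omega(\ell^{-2})$. The nodes of $K$ therefore satisfy (9) with $L=n$ and $C'=O(\ell^2)$. By Lemma 9, $\tilde\Omega(k)$ nodes are visited in expectation. □

At error $1/N$, MH and MH+ thus need $\tilde\Theta(d_{\max})$ queries on almost every such graph. Rejection sampling, run with a lazy walk, needs only polylogarithmically many.

### 5.2 Arbitrary starting nodes and other targets

Theorem 7 cannot hold for every starting node, because a single hub can trap a few of them.

**THEOREM 16.** *Under the assumptions of Section 4, some admissible graph with $t_{\rm rel}=O(\tau)$ has a starting node from which MH and MH+ need $\Omega(\tau d_{\max})$ expected queries to reach error $1/2$.*

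PROOF. Take $b=\lfloor x_1/2\rfloor$ and an even $s=\Theta(\tau x_1)$, with a sufficiently large implicit constant. Let the skeleton be an expander on $M$ vertices, where $2N\le Ms\le4N$, with one pendant vertex added. Route the links of the pendant edge through the first hub, and make all other links direct. Attach the remaining hub edges outside the pendant room. Lemma 8 gives $t_{\rm rel}=O(\tau)$.

The edges leaving the pendant room have total rate at most $1/2$. From a uniform node of that room, the walk leaves by time $s/2$ with probability at most $1/4$. Some fixed starting node therefore has the same property. Its error is at least $3/4-o(1)$ until time $s/2$, and by Lemma 9 it visits $\Omega(s)$ nodes in expectation. □

One can avoid this trap by first running the uniform random walk until it mixes. The same idea gives an upper bound for the targets $\Pi^\alpha(v)\propto d(v)^\alpha$ considered in [6]. For these we use the standard acceptance probability $\min(1,(d(v)/d(u))^{\alpha-1})$.

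**THEOREM 17.** *Let $0<\epsilon\le1/2$. Started from $\pi$, MH is within $\epsilon$ of its target at time $A/\epsilon^2$ in each of the following cases.*

*(i) The target is uniform, $\tau\ge2^{12}t_{\rm rel}$, and $A=\tau D(\epsilon^2/\tau)/d_{\min}$.*

*(ii) The target is $\Pi^\alpha$ with $\alpha>1$, and $A=t_{\rm rel}(k/d_{\min})^{\alpha-1}$, where $\Pi^\alpha\{v:d(v)>k\}\le\epsilon^2/2$.*

PROOF. Let $\mu$ and $\mathcal E$ refer to the chain in question. Every $g:V\to[0,1]$ satisfies
$$\mu\big((g-\pi(g))^2\big)\le A\,\mathcal E(g)+\epsilon^2/2.$$
In case (i), this follows from Lemma 1. In case (ii), put $S_\alpha=\sum_vd(v)^\alpha$. By (2), the nodes of degree at most $k$ contribute at most $k^{\alpha-1}t_{\rm rel}Q(g)/S_\alpha$, while $\mathcal E(g)\ge d_{\min}^{\alpha-1}Q(g)/S_\alpha$.

Take $g=H_t\mathbf 1_S$ with $t=A/\epsilon^2$. By (F1), $A\mathcal E(g)\le\epsilon^2/2$. Since $\mu(g)=\mu(S)$, Jensen's inequality gives $|\pi(g)-\mu(S)|\le\epsilon$ for every set $S$. □

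## 6. RELATED WORK

The closest work is that of Chierichetti et al. [6], whose Theorem 5 and Lemma 15 are the bounds sharpened here. Chierichetti and Haddadan [7] later proved an $\Omega(t_{\rm mix}d_{\rm avg})$ lower bound for all sampling algorithms, with the mixing time taken at constant accuracy. That bound does not separate MH from rejection sampling. Ben-Eliezer et al. [5] studied the cost of drawing many samples. All three papers obtain lower bounds by attaching small subgraphs to a well-connected core, and our constructions follow that pattern.

Weak Poincaré inequalities are due to Röckner and Wang [16], and Lemma 2 is their decay argument. Andrieu et al. [2] use such inequalities to compare Markov chains, in the spirit of Lemma 1. Barthe, Cattiaux, and Roberto [3] relate them to capacities. Lemma 3 is a spectral analogue of expander pruning (see Saranurak and Wang [17]), and its dyadic slicing is Maz'ya's classical argument.

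Bounding occupation times through a perturbed eigenvalue is standard; see Lezaud [13]. The use of Starr's inequality to pass from a stopping time to a fixed time follows Basu, Hermon, and Peres [4]. Peng and Shen [14] pass from mixing on a large subset to walks of random length, in the context of expansion testing. Espuny Díaz et al. [9] show that averaging over the start removes the effect of small bottlenecks on the uniform random walk. The observation that high rejection probabilities slow convergence, used in Theorem 15, appears in Roberts and Tweedie [15].

## 7. CONCLUSIONS

We determined the worst-case cost of uniform sampling by MH, averaged over the starting node, in terms of the relaxation time, the accuracy, and the large degrees. Linear dependence on the maximum degree is unavoidable in general, and access to the degrees of neighbors does not remove it. For a given list of large degrees, the right quantity is (1).

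Our matching lower bound assumes bounded average degree and $\tau d_{\max}\le n^{1-\Omega(1)}$, and it prescribes only the degrees above four. For $\Pi^\alpha$ with $\alpha>1$ we proved only an upper bound. Tight statistics for denser graphs and for these targets remain open.
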